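\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ssgd}{\textsc{Sketched-SGD}}
\newcommand{\hmx}{\textsc{HeavyMix}}

\title{A Short Convergence Proof for Distributed SGD with Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\ssgd{} (Ivkin et al., 2019) trains a model on many machines while exchanging only Count Sketches
and $k$ exact coordinates per round. We give a short, self-contained proof of its convergence
theorem for smooth strongly convex functions. Existing analyses combine a descent lemma, an
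estimate of the accumulated compression error, and a summation lemma. We replace these by one
inequality, which uses neither convexity nor smoothness, and one telescoping sum. The size of the
accumulated error is never estimated separately. We obtain the original rate, without its third
term, at the original communication cost. The step size is $1/(\mu(t+\xi))$, as in the original
descent lemma. The factor $1/\mu$ is missing from the original theorem statement, which we show
is false without it.
\end{abstract}

\section{Introduction}

In data-parallel stochastic gradient descent, $W$ workers compute gradients of a model with $d$
parameters, and a parameter server averages them. When $d$ is large, moving these vectors can take
longer than computing them. \citet{ivkin2019} proposed to send a linear sketch instead. The server
uses the merged sketch to choose $k$ coordinates, fetches their exact values, and updates only
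those. The workers store the remainder and add it to their next gradient. The main theorem of
\citet{ivkin2019} says that on an $L$-smooth, $\mu$-strongly convex function, sketches of size
$\mathcal O(k\log(dT/\delta))$ give, with probability $1-\delta$, an expected error after $T$
rounds of
\begin{equation}\label{eq:original}
\mathcal O\left(\frac{\sigma^2}{\mu T}+\frac{d^2G^2L}{k^2\mu^2T^2}+\frac{d^3G^3}{k^3\mu T^3}\right).
\end{equation}
Here $\sigma^2$ and $G^2$ bound the variance and the second moment of the stochastic gradients.

Most of the work in their proof goes into showing that the stored remainder is small, and into
carrying that estimate through the analysis of SGD. In this paper we show that this work can be
skipped. If $u$ is the offset of the model from the optimum and $a$ is the average remainder, then
\[
\Phi=\norm{u-a}^2+\norm{a}^2
\]
obeys essentially the same one-step inequality as $\norm u^2$ does under ordinary SGD. Up to
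constants, the only cost of compression is a factor $d/k$ on the squared norm of the true gradient.
The theorem then follows by summing. The algorithm is unchanged, so we report no experiments.

\section{Related Work}

The proof of \citet{ivkin2019} shows that their coordinate selection is a contraction, and then
adapts the analysis of \citet{stich2018}. That analysis follows the virtual iterate $u-a$, an idea
from \citet{mania2017}, and has three parts. A descent lemma leaves an error term proportional to
$L\norm a^2$. A second lemma bounds $\E\norm a^2$ at every round, through the minimum of two
recurrences and an induction with two auxiliary parameters. A third lemma sums the result.

The shortest stochastic analyses of error feedback that we know are those of \citet{stich2019} and
\citet{stich2020}. The first treats the mean and the noise of the gradient separately when
estimating $a$, and we borrow this idea. The second merges the descent lemma and the recursion for
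$a$ into a Lyapunov function. Both still prove these two estimates separately, and both take steps
of size $\mathcal O(\tau/L)$, where $\tau$ is the contraction parameter. The schedule of \ssgd{}
begins with steps of order $\tau/\mu$, so neither gives \eqref{eq:original} without a further
argument.

The closest precedent for our potential is due to \citet{thomsen2025}. For exact gradients and an
optimally tuned constant step, they find a worst-case optimal Lyapunov function of the form
$\norm{u-a}^2+\lambda\norm a^2$. \citet{thomsen2026} extend that analysis to several agents. The
form of $\Phi$ is therefore not new. Our contribution is the observation that with $\lambda=1$ it
satisfies an elementary inequality for noisy gradients and \emph{arbitrary} step sizes
(Lemma~\ref{lem:step}), and that this inequality is enough for the whole theorem.

The remaining ingredients are standard. Telescoping with polynomial weights is as in
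\citet{lacoste2012}, and treating an initial phase of large steps separately is as in
\citet{bach2011}. Our contraction lemma keeps the division into heavy and random coordinates of
\citet{ivkin2019}, but shortens the calculation by giving up a constant factor.

\section{Preliminaries}

\paragraph{SGD.}
Let $f:\R^d\to\R$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Let $w^*$ be its minimizer
and $\kappa=L/\mu\ge1$. The starting point $w_1$ is fixed. In round $t$, worker $i$ computes a
stochastic gradient $g_t^i$ at $w_t$ from a fresh data sample. We make the assumptions of
\citet{ivkin2019} on the average $g_t=\frac1W\sum_i g_t^i$: conditionally on the earlier rounds,
\begin{equation}\label{eq:oracle}
\E g_t=\nabla f(w_t),\qquad \E\norm{g_t-\nabla f(w_t)}^2\le\sigma^2,\qquad \E\norm{g_t}^2\le G^2 .
\end{equation}
In particular $\norm{\nabla f(w_t)}\le G$ by Jensen's inequality.

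For a point $w$, put $u=w-w^*$ and $s=\ip{\nabla f(w)}{u}-\mu\norm u^2$. We use two textbook
properties of $f$:
\begin{equation}\label{eq:convex}
0\le f(w)-f(w^*)-\tfrac\mu2\norm u^2\le s,
\qquad\qquad
\norm{\nabla f(w)}^2\le\mu^2\norm u^2+2Ls .
\end{equation}
The first is the definition of strong convexity, applied at $w^*$ and at $w$. The second follows
from $\mu+L\le 2L$ and the inequality
$\norm{\nabla f(w)}^2+\mu L\norm u^2\le(\mu+L)\ip{\nabla f(w)}{u}$
\citep[Theorem 2.1.12]{nesterov2004}. We also use Cauchy--Schwarz in the form
\begin{equation}\label{eq:cs}
\norm{x+y}^2\le(p+q)\left(\frac{\norm x^2}{p}+\frac{\norm y^2}{q}\right),\qquad p,q>0 .
\end{equation}

\paragraph{Count Sketch.}
A Count Sketch \citep{charikar2002} of $v\in\R^d$ is a table with $r$ independent rows and $b$
columns. Each row has uniformly random hash functions $h:[d]\to[b]$ and $\zeta:[d]\to\{\pm1\}$, and
its entry in column $c$ is $\sum_{j:h(j)=c}\zeta_jv_j$. The table is linear in $v$. The estimate
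$\hat v_j$ is the median, over the rows, of $\zeta_j$ times the entry in column $h(j)$. The
estimate $\hat\ell^2$ is the median of the squared norms of the rows. The following guarantee is
standard, and we prove it in Appendix~\ref{app:sketch}.

\begin{fact}\label{fact:sketch}
Let $b=128k$, let $r$ be odd, and fix $v$. With probability at least $1-(d+1)2^{-r}$ the sketch is
\emph{accurate} for $v$, meaning that $\hat\ell^2\ge\norm v^2/2$ and
$|\hat v_j-v_j|\le\norm v/\sqrt{8k}$ for all $j$.
\end{fact}

\section{Sketched SGD}

Algorithms~\ref{alg:hmx} and~\ref{alg:ssgd} restate the method of \citet{ivkin2019}. We make three
details explicit. The threshold is applied to $\hat v_j^2$. If more than $k$ coordinates pass it,
a case the original leaves undefined, we keep $k$ of them. Finally, each round uses new hash
functions, which the original union bound over rounds also needs. These are shared randomness,
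common to all machines. Data samples, hash functions and padding draws are mutually independent.

\begin{algorithm}[ht]
\caption{\hmx}\label{alg:hmx}
\begin{algorithmic}[1]
\REQUIRE a sketch of $v$, and $k$
\STATE $H\leftarrow\{j:\hat v_j^2\ge\hat\ell^2/k\}$; if $|H|>k$, keep only its first $k$ elements
\STATE Pad $H$ to a set $I$ of size $k$ with a uniformly random subset of $[d]\setminus H$
\STATE Obtain the exact values $v_j$, $j\in I$, from the workers
\ENSURE $\tilde g$, equal to $v$ on $I$ and to $0$ elsewhere
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\ssgd}\label{alg:ssgd}
\begin{algorithmic}[1]
\REQUIRE $k,\xi,T,W$, step sizes $\eta_t$; initially $a_1^i=0$
\FOR{$t=1,\dots,T$}
\STATE Form $v_t^i=a_t^i+\eta_tg_t^i$ and send its sketch \hfill Worker $i$
\STATE Average the sketches, run \hmx, and broadcast its output $\tilde g_t$ \hfill Server
\STATE Set $w_{t+1}=w_t-\tilde g_t$ and $a_{t+1}^i=v_t^i-\tilde g_t$ \hfill Worker $i$
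\ENDFOR
\ENSURE $\hat w_T=\frac1{Q_T}\sum_{t=1}^T(t+\xi)^2w_t$, where $Q_T=\sum_{t=1}^T(t+\xi)^2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[strongly convex, smooth]\label{thm:main}
Let $1\le k\le d$, $0<\delta<1$ and $\xi>0$, and put $D=72d/k$ and $K=1+4D/\xi$. Run
Algorithm~\ref{alg:ssgd} with $\eta_t=\frac1{\mu(t+\xi)}$, using sketches with $b=128k$ columns
and $r$ rows, where $r$ is the least odd integer with $r\ge\log_2(2(d+1)T/\delta)$.
\begin{enumerate}
\item With probability at least $1-\delta$ over the hash functions, the expectation over the data
and the padding satisfies
\[
\E f(\hat w_T)-f(w^*)\le 6K^2\left(\frac{2\sigma^2}{\mu T}+\frac{(\xi^2+8\kappa D^2)\,G^2}{\mu T^2}\right).
\]
For $\xi=\Theta(d/k)$ this is
$\mathcal O\big(\frac{\sigma^2}{\mu T}+\frac{d^2G^2L}{k^2\mu^2T^2}\big)$.
\item Each round communicates $\Theta(k\log(dT/\delta)W)$ bits in total, where, as in
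\citet{ivkin2019}, a real number counts as $\mathcal O(1)$ bits.
\end{enumerate}
\end{theorem}

\paragraph{Remarks}
\begin{enumerate}
\item The bound implies \eqref{eq:original}, and shows that its third term is unnecessary.
\item \citet{ivkin2019} require $\xi>2+\frac{d(1+\beta)}{k(1+\rho)}$, where $\beta>4$ is a constant
and $\rho>0$ is a function of $\beta$. Every such $\xi$ is covered, with
$K\le1+288\frac{1+\rho}{1+\beta}$. Their constants also depend on $\beta$. The condition
$\xi=\mathcal O(d/k)$ is implicit in \eqref{eq:original}, and some upper bound is needed because
the iterates stop moving as $\xi\to\infty$.
\item Three step sizes appear in \citet{ivkin2019}: $\frac1{t+\xi}$ in the theorem,
$\frac1{\mu(t+\xi)}$ in the descent lemma, and $\frac8{\mu(t+\xi)}$ in the summation lemma. Since
$f$ is also $(\mu/c)$-strongly convex for $c\ge1$, Theorem~\ref{thm:main} covers every step size
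$\frac c{\mu(t+\xi)}$ with $c\ge1$, at the cost of a factor at most $c^2$. This includes the second
and third choices, and also the first (with $c=\mu$) when $\mu\ge1$. For $\mu<1$, the first choice
makes \eqref{eq:original} false; see Appendix~\ref{app:aux}.
\end{enumerate}

\paragraph{Proof Sketch.}
Let $a_t$ and $v_t$ be the averages of $a_t^i$ and $v_t^i$ over the workers, and let
$u_t=w_t-w^*$. Sketching is linear, so the server holds a sketch of $v_t$, and $\tilde g_t$ is the
output of \hmx{} on $v_t$. Hence the workers enter only through
\begin{equation}\label{eq:dynamics}
v_t=a_t+\eta_tg_t,\qquad u_{t+1}=u_t-\tilde g_t,\qquad a_{t+1}=v_t-\tilde g_t,\qquad a_1=0 .
\end{equation}
The proof rests on two lemmas. The first says that \hmx{} is a contraction in mean square.

\begin{lemma}\label{lem:contraction}
Let $v$ be a random vector with $\E\norm v^2<\infty$, independent of the hash functions and the
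padding draws. Let $b=128k$, and let $r\ge\log_2(2(d+1)/\gamma)$ be odd. With probability at least
$1-\gamma$ over the hash functions, the output $\tilde g$ of \hmx{} on $v$ satisfies
\[
\E\norm{v-\tilde g}^2\le\Big(1-\frac k{18d}\Big)\E\norm v^2,
\]
where the expectations are over $v$ and the padding.
\end{lemma}

The second is the one-step inequality for $\Phi_t=\norm{u_t-a_t}^2+\norm{a_t}^2$. We write
$\nabla_t=\nabla f(w_t)$.

\begin{lemma}\label{lem:step}
Assume \eqref{eq:oracle} and \eqref{eq:dynamics}, and suppose that
$\E\norm{a_{t+1}}^2\le(1-4/D)\,\E\norm{v_t}^2$ with $D\ge4$. Then, for any step size $\eta_t$,
\[
\E\Phi_{t+1}\le\E\Big[\Phi_t-2\eta_t\ip{\nabla_t}{u_t}+2D\eta_t^2\norm{\nabla_t}^2
-\tfrac2D\norm{a_t}^2\Big]+2\eta_t^2\sigma^2 .
\]
\end{lemma}

The term $2D\eta_t^2\norm{\nabla_t}^2$ is absorbed by the term before it once $t+\xi>4\kappa D$.
In the earlier rounds we bound $\norm{\nabla_t}$ by $G$, and these rounds produce the term
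$\kappa D^2G^2/(\mu T^2)$ of the theorem. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Discussion}

The usual descent lemma controls the cross term $\eta_t\ip{\nabla_t}{a_t}$ by smoothness. This
leaves a multiple of $L\norm{a_t}^2$, which needs an analysis of its own. In Lemma~\ref{lem:step}
the cross term stays inside $\norm{v_t}^2$, where the contraction pays for it. As a result, the
remainder $a_t$ appears only with a favorable sign, and the function $f$ enters only afterwards,
through \eqref{eq:convex}. The same argument applies to any compressor that contracts in mean
square. We have not tried to optimize the constants.

\begin{thebibliography}{99}
\bibitem[Alon et al.(1999)]{alon1999}
N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments.
\emph{J. Comput. Syst. Sci.}, 58(1), 1999.

\bibitem[Bach and Moulines(2011)]{bach2011}
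F.~Bach and E.~Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine
learning. \emph{NIPS}, 2011.

\bibitem[Berg Thomsen et al.(2025)]{thomsen2025}
D.~Berg Thomsen, A.~Taylor, and A.~Dieuleveut. Tight analyses of first-order methods with error
feedback. arXiv:2506.05271, 2025.

\bibitem[Berg Thomsen et al.(2026)]{thomsen2026}
D.~Berg Thomsen, A.~Taylor, and A.~Dieuleveut. A tight theory of error feedback algorithms in
distributed optimization. arXiv:2605.31594, 2026.

\bibitem[Charikar et al.(2002)]{charikar2002}
M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams.
\emph{ICALP}, 2002.

\bibitem[Ivkin et al.(2019)]{ivkin2019}
N.~Ivkin, D.~Rothchild, E.~Ullah, V.~Braverman, I.~Stoica, and R.~Arora. Communication-efficient
distributed SGD with sketching. \emph{NeurIPS}, 2019. arXiv:1903.04488.

\bibitem[Lacoste-Julien et al.(2012)]{lacoste2012}
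S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence
rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem[Mania et al.(2017)]{mania2017}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan. Perturbed iterate
analysis for asynchronous stochastic optimization. \emph{SIAM J. Optim.}, 27(4), 2017.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Stich(2020)]{stich2020}
S.~U. Stich. On communication compression for distributed optimization on heterogeneous data.
arXiv:2009.02388, 2020.

\bibitem[Stich and Karimireddy(2019)]{stich2019}
S.~U. Stich and S.~P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed
gradients and compressed updates. arXiv:1909.05350, 2019.

\bibitem[Stich et al.(2018)]{stich2018}
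S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi. Sparsified SGD with memory. \emph{NeurIPS}, 2018.
arXiv:1809.07599.

\bibitem[Thorup and Zhang(2004)]{thorup2004}
M.~Thorup and Y.~Zhang. Tabulation based 4-universal hashing with applications to second moment
estimation. \emph{SODA}, 2004.
\end{thebibliography}

\appendix
\begin{center}\textbf{\Large Supplementary}\end{center}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
First fix $v$ and hash functions that are accurate for $v$, and let $X$ be the mean of
$\norm{\tilde g}^2$ over the padding. Every $j\in H$ has $|\hat v_j|\ge\norm v/\sqrt{2k}$, so
$|v_j|\ge\norm v/\sqrt{8k}\ge\norm v/\sqrt{8d}$. Also, every coordinate lies in $I$ with
probability at least $(k-|H|)/d$. These two observations give
\[
8X\ge\frac{|H|}d\norm v^2\qquad\text{and}\qquad X\ge\frac{k-|H|}d\norm v^2 .
\]
Adding them yields $X\ge\frac k{9d}\norm v^2$.

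Now let $v$ be random, and let $A$ be the event that the sketch is accurate for $v$. By
Fact~\ref{fact:sketch}, the mean of $\E_v[\norm v^2\mathbf 1_{A^c}]$ over the hash functions is at
most $\frac\gamma2\E\norm v^2$. By Markov's inequality, with probability at least $1-\gamma$ the
hash functions satisfy $\E_v[\norm v^2\mathbf 1_A]\ge\frac12\E\norm v^2$, and hence
$\E\norm{\tilde g}^2\ge\frac k{18d}\E\norm v^2$. The lemma follows because
$\norm{v-\tilde g}^2=\norm v^2-\norm{\tilde g}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We omit the index $t$. By \eqref{eq:dynamics}, $u_{t+1}-a_{t+1}=u-v$ and $v=a+\eta g$. Expanding
the square gives
\[
\Phi_{t+1}=\Phi-2\eta\ip gu-2\norm a^2+\norm v^2+\norm{a_{t+1}}^2 .
\]
Use the contraction hypothesis, then \eqref{eq:oracle}, and then \eqref{eq:cs} with $p=1-1/D$ and
$q=1/D$:
\begin{align*}
\E\big[\norm v^2+\norm{a_{t+1}}^2\big]
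&\le2\big(1-\tfrac2D\big)\E\norm v^2
\le2\big(1-\tfrac1D\big)^2\big(\E\norm{a+\eta\nabla}^2+\eta^2\sigma^2\big)\\
&\le2\big(1-\tfrac1D\big)\E\norm a^2+2D\eta^2\E\norm\nabla^2+2\eta^2\sigma^2 .
\end{align*}
Substitute this into the expectation of the identity above, and use $\E\ip gu=\E\ip\nabla u$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Fixing the hash functions.}
Given the hash functions of earlier rounds, $v_t$ is independent of those of round $t$. It has a
finite second moment, since $\norm{v_t}\le\sum_{j\le t}\eta_j\norm{g_j}$. Apply
Lemma~\ref{lem:contraction} conditionally, with $\gamma=\delta/T$, and take a union bound over $t$.
The hash functions of later rounds affect neither $v_t$ nor $a_{t+1}$. So, with probability at
least $1-\delta$, the expectations conditional on all hash functions satisfy
\begin{equation}\label{eq:contract}
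\E\norm{a_{t+1}}^2\le(1-4/D)\,\E\norm{v_t}^2\qquad\text{for all }t\le T .
\end{equation}
Fix such hash functions. The data are independent of them, so \eqref{eq:oracle} still holds and
Lemma~\ref{lem:step} applies in every round.

\medskip\noindent\emph{One round.}
Let $n_t=t+\xi$, $m_t=n_t+4D$ and $s_t=\ip{\nabla_t}{u_t}-\mu\norm{u_t}^2\ge0$. Let $\chi_t=1$ if
$n_t\le4\kappa D$, and $\chi_t=0$ otherwise. Omitting the index $t$, we have
$\eta\ip\nabla u=\norm u^2/n+\eta s$. We claim that
\begin{equation}\label{eq:drift}
\eta\ip\nabla u-D\eta^2\norm\nabla^2\ \ge\ \frac{\norm u^2}{n+2D}+\frac{\eta s}2-D\eta^2G^2\chi .
\end{equation}
If $\chi=1$, this is immediate from $\norm\nabla\le G$. If $\chi=0$, then $2LD\eta\le\frac12$, so
\eqref{eq:convex} gives $D\eta^2\norm\nabla^2\le D\norm u^2/n^2+\eta s/2$. The claim follows because
$\frac1n-\frac D{n^2}\ge\frac1{n+2D}$ for $n\ge2D$.

Next, \eqref{eq:cs} with $p=n+2D$ and $q=D$ gives
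\[
\Phi\le(n+3D)\Big(\frac{\norm u^2}{n+2D}+\frac{\norm a^2}D\Big)+\norm a^2
\le m\Big(\frac{\norm u^2}{n+2D}+\frac{\norm a^2}D\Big).
\]
Inserting this and \eqref{eq:drift} into Lemma~\ref{lem:step}, we get
\begin{equation}\label{eq:recursion}
\E\Phi_{t+1}+\eta_t\E s_t\le\Big(1-\frac2{m_t}\Big)\E\Phi_t+2\eta_t^2\big(\sigma^2+DG^2\chi_t\big).
\end{equation}

\noindent\emph{Summing.}
Multiply \eqref{eq:recursion} by $m_t^2$. Since $m_t^2-2m_t\le m_{t-1}^2$ and $n_t\le m_t\le Kn_t$,
\[
m_t^2\,\E\Phi_{t+1}+\frac{n_t}\mu\E s_t\le m_{t-1}^2\,\E\Phi_t+\frac{2K^2}{\mu^2}\big(\sigma^2+DG^2\chi_t\big).
\]
We have $m_0=K\xi$ and $\sum_t\chi_t\le4\kappa D$. Also $\Phi_1=\norm{u_1}^2\le G^2/\mu^2$, because
$\mu\norm{u_1}^2\le\ip{\nabla_1}{u_1}\le G\norm{u_1}$. Telescoping therefore gives, for
$0\le j\le T$,
\[
m_j^2\,\E\Phi_{j+1}+\frac1\mu\sum_{t=1}^jn_t\E s_t\ \le\ B:=\frac{K^2}{\mu^2}\big(\xi^2G^2+2T\sigma^2+8\kappa D^2G^2\big).
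\]
By \eqref{eq:convex} and $\norm{u_t}^2\le2\Phi_t$, we have $f(w_t)-f(w^*)\le s_t+\mu\Phi_t$. As
$n_t\le m_{t-1}$,
\[
\sum_{t=1}^Tn_t^2\,\E[f(w_t)-f(w^*)]
\le n_T\sum_{t=1}^Tn_t\E s_t+\mu\sum_{t=1}^Tm_{t-1}^2\E\Phi_t
\le(n_T+T)\mu B\le2n_T\mu B .
\]
Finally, $n_t\ge tn_T/T$ gives $Q_T\ge n_T^2T/3\ge n_TT^2/3$. By convexity,
$\E f(\hat w_T)-f(w^*)\le6\mu B/T^2$, which is the first claim.

\medskip\noindent\emph{Communication.}
In each round a worker sends $br=\Theta(k\log(dT/\delta))$ sketch entries and $k$ exact values. It
receives $k$ values and $k$ indices of $\lceil\log_2d\rceil$ bits each. Summing over the $W$
workers gives the second claim.
\end{proof}

\section{Auxiliary results}\label{app:aux}

Neither observation below is used in the proof of Theorem~\ref{thm:main}.

\paragraph{The factor $1/\mu$ is necessary.}
Take $d=k=W=1$, so that nothing is compressed. Let $f(w)=\mu w^2/2$ with $0<\mu<1$, use exact
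gradients, and start at $w_1=1$. With $\eta_t=1/(t+\xi)$ for any fixed $\xi>0$, the iterates
$w_t=\prod_{j<t}\big(1-\frac\mu{j+\xi}\big)$ are positive, decreasing, and of order $t^{-\mu}$.
Thus \eqref{eq:oracle} holds with $\sigma=0$ and $G=\mu$, and
$f(\hat w_T)\ge f(w_T)=\Omega(T^{-2\mu})$. This contradicts the $\mathcal O(T^{-2})$ bound that
\eqref{eq:original} would give.

\paragraph{A bound in expectation.}
Suppose only that $r\ge\log_2(2(d+1))$ is odd. Then each sketch is accurate with probability at
least $1/2$. The first paragraph of the proof of Lemma~\ref{lem:contraction} now gives
\eqref{eq:contract} with the expectations taken over the hash functions as well. The rest of the
proof is unchanged. So the bound of Theorem~\ref{thm:main} holds in full expectation with sketches
of size $\mathcal O(k\log d)$, independently of $T$.

\section{Sketching}\label{app:sketch}

The following argument is the usual one \citep{alon1999,charikar2002,thorup2004}.

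\begin{proof}[Proof of Fact~\ref{fact:sketch}]
Assume $v\ne0$, the other case being trivial. In a single row, the errors in estimating $v_j$ and
$\norm v^2$ are
\[
\sum_{l\ne j}\mathbf 1[h(l)=h(j)]\,\zeta_j\zeta_lv_l
\qquad\text{and}\qquad
2\sum_{j<l}\mathbf 1[h(l)=h(j)]\,\zeta_j\zeta_lv_jv_l .
\]
The random signs make the terms of each sum orthogonal, so the second moments are at most
$\norm v^2/b$ and $2\norm v^4/b$. By Chebyshev's inequality, the first error exceeds
$\norm v/\sqrt{8k}$ in absolute value with probability at most $8k/b=1/16$. The second exceeds
$\norm v^2/2$ with probability at most $8/b\le1/16$. A median can violate its bound only if more
than half of the rows do, which has probability at most $2^r16^{-r/2}=2^{-r}$. A union bound over
the $d+1$ medians finishes the proof.
\end{proof}

\end{document}
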